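# Perfect Recall Forbids Emergent Memories below a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sum-ReLU energy can store every pattern exactly and still have additional, *emergent* local minima. We ask when exact storage rules such minima out, and answer the question for the separation functions $\operatorname{ReLU}(1+x)^p$. Emergence is possible in $\mathbb R^d$ if and only if $p<d/2+2$. In particular, the triweight kernel, for which no emergence had been observed, has none on the line or in the plane, but has it in every dimension $d\ge3$. We determine the exact temperature window, and show that above the threshold almost every supported query flows to a stored pattern. The proof rests on a sharp inequality for separated point sets whose only extremizers are regular simplices. Random patterns attain the threshold asymptotically at moderate load. For them, the largest power that permits emergence drops from order $d$ to a constant at $(5/4)^{d/2}$ patterns.

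## 1 Associative Memories and Exact Storage

An energy-based associative memory holds $M\ge2$ distinct patterns $\Xi=\{\xi_1,\dots,\xi_M\}\subset\mathbb R^d$ and answers a query by descending an energy. We consider the Dense Associative Memories (DenseAMs)

$$
E_{\beta,p}(x;\Xi)=-\frac1\beta\log\big(\epsilon+f(x)\big),\qquad f(x)=\sum_{\mu=1}^M\operatorname{ReLU}\Big(1-\frac\beta2\|x-\xi_\mu\|^2\Big)^p, \tag{1}
$$

with inverse temperature $\beta>0$, a constant $\epsilon\ge0$ and a real power $p\ge1$. Rectified powers as separation functions go back to Krotov and Hopfield [1]. The case $p=1$ is the log-sum-ReLU (LSR), or Epanechnikov, energy of Hoover et al. [2]. The cases $p=2$ and $p=3$ correspond to the quartic and triweight kernels.

Hoover et al. showed that LSR can have a local minimum exactly at every pattern and further local minima elsewhere. They call this *global emergence*. In one-dimensional experiments they found some form of emergence for every compactly supported kernel they tried, except the triweight. They left open whether it is absent there or confined to a narrow range of $\beta$ [2, Appendix C].

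This exception suggests a more general question: *when does perfect recall forbid emergence?* Exact storage forces the patterns apart, while a new minimum needs several of them to act together. Whether both can happen turns out to depend on the dimension. Our contributions are as follows.

- **A sharp critical dimension.** Global emergence is possible if and only if $d>2p-4$ (Theorem 1). We find the exact range of temperatures, and show that an emergent memory must combine more than $2p-3$ patterns (Theorem 2).
- **Exact storage with no other attractors.** For $p>d/2+2$ and any exactly stored pattern set, almost every supported query converges to a stored pattern (Theorem 3).
- **A critical load for random patterns.** Patterns drawn from the sphere attain the worst-case threshold asymptotically when $d^2\ll M\le e^{o(d)}$. Beyond the exponential rate $(5/4)^{d/2}$, only bounded powers permit emergence (Theorem 4).

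## 2 Kernel Density Estimates and Their Extra Modes

The function $f$ is an unnormalized kernel density estimate, and the memories are its modes.

On the line, Hall, Minnotte and Zhang [3] showed that a pair of points produces an extra mode at suitable bandwidths when $p<5/2$. This is the existence half of our Theorem 1 for $d=1$. They also noted that two triweight kernels never produce an extra mode, whereas three can. In their three-point example the kernels reach neighbouring centres, so storage is not exact.

For Gaussian kernels, Duistermaat and Carreira-Perpiñán and Williams [4] found an extra mode at the centre of a regular simplex. Edelsbrunner, Fasy and Rote [5] analysed that configuration in detail. We borrow it for our constructions. A recent preprint [6] gives sufficient conditions for a Gaussian mixture to have one mode per component. Like our argument, it combines separation, a trace bound and the weight of a single component. Gaussian kernels, however, do not store all patterns exactly.

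For $p=1$, Balasubramanian and Shi [7] showed that a regular simplex can realize $2^M-1$ memories. They also showed that, for random patterns, exact storage is almost surely equivalent to separation.

The main new step here is a converse that covers every configuration, power and dimension. We prove that no arrangement of any number of patterns supports emergence at a larger separation than the best regular simplex does.

## 3 A Sharp Threshold for Emergent Memories

Let $R=\sqrt{2/\beta}$ be the support radius and $r=\min_{\mu\ne\nu}\|\xi_\mu-\xi_\nu\|$. We measure the inverse temperature by the scale-free parameter

$$s=r^2/R^2=\beta r^2/2 .$$

All proofs are in Appendix C.

**Definition 1 (Memories and parents).** A *memory* is a local minimum $x$ of the energy with $f(x)>0$. It is *novel* if $x\notin\Xi$. Its *parents* are the patterns at distance less than $R$ from $x$. Its *rank* is the dimension of their affine hull.

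**Definition 2 (Global emergence).** Storage is *exact* if every pattern is a memory. There is *global emergence* if storage is exact and a novel memory exists. It is *nondegenerate* if the Hessian of the energy is positive definite at every pattern and at some novel memory.

The definition in [2] is the nondegenerate one. Our impossibility results exclude degenerate minima as well.

**Theorem 1.** *If $p<d/2+2$, some pattern set in $\mathbb R^d$ has nondegenerate global emergence at some $\beta$. If $p\ge d/2+2$, no pattern set in $\mathbb R^d$ has global emergence at any $\beta$.*

This follows from an exact description of the admissible temperatures. Put

$$
s_m=\frac{2(m+1)}{m+2p-2},\qquad s^\star(d,p)=\max\{s_1,s_d\}=\begin{cases}\dfrac4{2p-1},&1\le p\le\frac32,\\[2mm]\dfrac{2(d+1)}{d+2p-2},&p\ge\frac32.\end{cases}
$$

**Theorem 2.**

*(a) Exact storage implies $s\ge1$, and $s>1$ implies exact storage.*

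*(b) If $s\ge1$ and there is a novel memory of rank $m$, then $s<\max\{s_1,s_m\}\le s^\star(d,p)$. In particular $m>2p-4$, so the memory has more than $2p-3$ parents.*

*(c) For $1\le m\le d$ and $1<s<s_m$, the vertices of a regular $m$-simplex have nondegenerate global emergence. Hence every $s\in(1,s^\star)$ is attained.*

The extremal configuration changes at $p=3/2$ from a pair to a full-dimensional simplex. Up to that power, the minimum distance alone decides whether emergence occurs.

**Proposition 1.** *Let $1\le p\le3/2$ and $s>1$. For every pattern set, global emergence holds if and only if $s<4/(2p-1)$.*

The hard part of Theorem 2 is (b). It comes from a geometric inequality in which $p$ does not appear.

**Lemma 1 (Simplex inequality).** *Let $z_1,\dots,z_n$, $n\ge2$, lie in the open unit ball, with $\|z_i-z_j\|^2\ge s\ge1$ for $i\ne j$. Let $w_j>0$ satisfy $\sum_jw_j=1$ and $\sum_jw_jz_j=0$. Put*

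$$B=\sum_jw_j\frac{z_jz_j^\top}{1-\|z_j\|^2},\qquad\lambda=\lambda_{\max}(B).$$

*Then*

$$s\le2\lambda+(2-s)\operatorname{tr}B\quad\text{if }s\le2, \tag{2}$$

$$s\le(4-s)\lambda\quad\text{if }s\ge2. \tag{3}$$

*Equality in either requires that the $z_j$ be the vertices of a regular simplex and that the weights be equal.*

To see the connection, take $R=1$ and let the $z_j$ be the positions of the parents relative to a novel memory. Stability gives $\lambda\le1/(2p-2)$. Exact storage allows us to apply (2) with $s=1$, which gives $\lambda\ge1/(d+2)$. These bounds are compatible only if $p\le d/2+2$. The lower bound holds at all novel critical points, so it also controls the dynamics.

**Theorem 3.** *Let $p>d/2+2$ and suppose that storage is exact. At every critical point in $\{f>0\}\setminus\Xi$, the Hessian of the energy has a negative eigenvalue. From Lebesgue-almost every query in $\{f>0\}$, the gradient flow of the energy converges to a stored pattern.*

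The storage condition $s>1$ does not involve $p$, so raising the power costs no storage capacity. A much smaller power suffices to exclude emergence when the data are locally low-dimensional.

**Proposition 2.** *Let $p>2$. Suppose that the patterns in each open ball of radius $R$ lie within distance $\delta R$ of some $m$-dimensional affine subspace. If $2p-4>m+8(2p-3)\delta^2$, there is no global emergence, whatever the ambient dimension.*

## 4 Designed and Random Patterns

### 4.1 The standard kernels

The table gives the upper end $s^\star$ of the emergence window.

| Kernel | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Epanechnikov, $p=1$ | 4 | 4 | 4 | 4 | 4 |
| Quartic, $p=2$ | 4/3 | 3/2 | 8/5 | 12/7 | 2 |
| Triweight, $p=3$ | none | none | 8/7 | 4/3 | 2 |
| $p=4$ | none | none | none | 12/11 | 2 |

The first column accounts for the narrow quartic window and the missing triweight window reported in [2].

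For emergence with the triweight kernel, store

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

Here $s=4\beta$. For $1/4<\beta<2/7$, the four patterns and the origin are all nondegenerate memories.

### 4.2 Emergence for random patterns

Regular simplices are special, so one may doubt that the threshold says anything about typical data. Let $p^\star(\Xi)$ be the supremum of the powers for which some $\beta$ gives global emergence. By Theorem 1, $p^\star(\Xi)\le d/2+2$.

**Theorem 4.** *Let the patterns be independent and uniform on the unit sphere of $\mathbb R^d$, and put $\alpha_c=\frac12\log\frac54$. Each conclusion below holds with probability tending to one as $d\to\infty$.*

*(a) Let $M/d^2\to\infty$ and $\log M=o(d)$, and fix $\eta\in(0,1)$. There is nondegenerate global emergence for all $(p,\beta)$ with $1<s\le(1-\eta)s_d$. Consequently $p^\star(\Xi)=(\frac12+o(1))d$.*

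*(b) Let $M=\lceil e^{\alpha d}\rceil$ with $0<\alpha<\alpha_c$. For some $c(\alpha)>0$, a single $\beta$ gives global emergence for all $1\le p\le c(\alpha)d$. Thus $p^\star(\Xi)=\Theta(d)$.*

*(c) Let $M=\lceil e^{\alpha d}\rceil$ with $\alpha>\alpha_c$. Then $p^\star(\Xi)\le C(\alpha)$, a constant independent of $d$.*

The collapse in (c) occurs because the closest pair dictates the largest admissible radius $R$. Above the critical load, a ball of that radius holds only boundedly many patterns, while an emergent memory needs more than $2p-3$.

## 5 Discussion

The power $p$ sets a lower bound on the number of patterns that an emergent memory blends. With LSR, two patterns suffice. With the triweight kernel, at least four affinely independent patterns are needed. Once $2p-4\ge d$, there are too few directions for any blend to be stable. If emergent memories are regarded as hallucinations, as discussed in [2], this gives a way to remove them for every exactly stored dataset.

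The two regimes have a geometric explanation. A kernel curves the energy upward in the directions tangent to its level spheres, and for $p>1$ it can curve it downward in the radial direction. A pair of parents concentrates its downward curvature on one line. A simplex spreads it over $d$ directions, but its vertices are farther from its centre. The two effects balance exactly at $p=3/2$.

Hoover et al. chose the Epanechnikov kernel for its statistical efficiency, but near-optimal efficiency does not imply emergence. Appendix B gives kernels with efficiency arbitrarily close to optimal that never show global emergence in a given dimension. It also shows that every smooth compactly supported kernel with negative slope has emergence in all sufficiently high dimensions.

## 6 Conclusion

For the rectified-power energies, perfect recall is compatible with new memories exactly when $d>2p-4$. Regular simplices determine this threshold and the full temperature window, and random patterns approach it at moderate load. The triweight anomaly is an effect of low dimension and disappears in $\mathbb R^3$.

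## A Limitations

The results concern global emergence. They do not exclude novel memories when only some patterns are stored exactly. Theorem 3 does not say which pattern a query reaches, or how quickly. In Theorem 4(b), and in Proposition 1 for $s\le4/3$, the novel memory is obtained as a global minimizer, and we do not prove that it is nondegenerate. We do not determine the best constants in Theorem 4(b) and (c).

## B On Other Kernels

Scale so that $R=1$. Let $k$ be continuous on $[0,\infty)$, zero on $[1,\infty)$, and $C^2$ with $k'<0$ on $[0,1)$. Replace $f$ by $\sum_\mu k(\|x-\xi_\mu\|^2)$ and put

$$q_k(t)=-2(1-t)\,k''(t)/k'(t).$$

For the power kernels, $q_k\equiv2p-2$.

**Proposition 3.**

*(a) If $\inf q_k>d+2$, there is no global emergence in $\mathbb R^d$.*

*(b) If $q_k\big(\frac d{2d+2}\big)<d+2$, some pattern set in $\mathbb R^d$ has nondegenerate global emergence. For fixed $k$, this holds for all large $d$.*

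**Proposition 4.** *Let $p\ge d/2+2$. For all sufficiently small $\delta>0$, depending only on $d$ and $p$, the kernel*

$$\operatorname{ReLU}(1-9\|x\|^2)+\delta\operatorname{ReLU}(1-\|x\|^2)^p$$

*has no global emergence in $\mathbb R^d$.*

As $\delta\to0$, this kernel converges uniformly, on a fixed compact support, to an Epanechnikov kernel. Its efficiency therefore tends to one.

## C Proofs

Unless stated otherwise we rescale so that $R=1$. We write $q=2p-2$. Memories are the local maxima of $f$ with positive value.

### C.1 First- and second-order conditions

Fix $x$ with $f(x)>0$. Let $P$ index the patterns at distance less than $1$ from $x$, and let $f_P$ be the sum of their terms in (1). The function $f_P$ is smooth near $x$. Since $f_P\le f$, with equality at $x$, **if $x$ is a memory then it is a local maximum of $f_P$.**

For $j\in P$ put

$$z_j=\xi_j-x,\qquad W=\sum_{j\in P}(1-\|z_j\|^2)^{p-1},\qquad w_j=\frac{(1-\|z_j\|^2)^{p-1}}W.$$

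With $B$ as in Lemma 1, differentiation gives

$$\nabla f_P(x)=2pW\sum_jw_jz_j,\qquad\nabla^2f_P(x)=-2pW\,(I-qB). \tag{4}$$

Every memory therefore satisfies

$$\sum_jw_jz_j=0,\qquad qB\preceq I. \tag{5}$$

In particular, a memory is a convex combination of its parents, and its rank equals the rank of $B$. A novel memory has at least two parents.

### C.2 Proof of Lemma 1

Put $t_j=\|z_j\|^2$ and $V=\sum_jw_jt_j$. The hypotheses imply $0<t_j<1$ and $s<4$. For $y<1$ define

$$\psi_s(y)=\frac{s-2y}{1-y}=2+\frac{s-2}{1-y}.$$

This function increases with $s$. As a function of $y$, it is concave if $s\le2$ and nondecreasing if $s\ge2$. Since $\sum_jw_j/(1-t_j)=1+\operatorname{tr}B$, the two claims are equivalent to

$$2\lambda\ge\sum_jw_j\psi_s(t_j)\quad(s\le2),\qquad\qquad2\lambda\ge\psi_s(s/4)\quad(s\ge2). \tag{6}$$

**One point against the rest.** We begin by averaging squared distances, as in Blichfeldt's packing argument [8]. Fix an index $i$, and write $w=w_i$, $t=t_i$ and $\kappa=w/(1-w)$. Let $\operatorname{Av}$ denote the average over $j\ne i$ with weights $w_j/(1-w)$. Put

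$$T=\operatorname{Av}t_j,\qquad D=\operatorname{Av}\|z_j-z_i\|^2,\qquad\tau=(1-w)t+wT.$$

We attach the subscript $i$ to these quantities when needed. Since $\operatorname{Av}z_j=-\kappa z_i$,

$$T\ge\kappa^2t,\qquad s\le D=t+T+2\kappa t. \tag{7}$$

Since $V=wt+(1-w)T$,

$$V+\tau=t+T,\qquad\tau-V=(1-2w)(t-T). \tag{8}$$

Let $u=z_i/\|z_i\|$. By Cauchy–Schwarz,

$$\kappa^2t=\big(\operatorname{Av}\langle u,z_j\rangle\big)^2\le(1-T)\operatorname{Av}\frac{\langle u,z_j\rangle^2}{1-t_j}.$$

Therefore

$$\lambda\ge u^\top Bu\ge\ell:=\kappa t\Big(\frac{1-w}{1-t}+\frac w{1-T}\Big)\ge\frac{\kappa t}{1-\tau}. \tag{9}$$

The last step uses the convexity of $1/(1-y)$, and is strict unless $t=T$.

Define the affine function $L(y)=V+y+2\lambda(1-y)$, which does not depend on $i$. Combining (7), (8) and (9) gives

$$s\le D_i\le L(\tau_i)\quad\text{for every }i, \tag{10}$$

and the second inequality is strict unless $t_i=T_i$.

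Let $a$ be an index minimizing $t_j$, and $b$ an index maximizing it.

**Case I: $w_a\le1/2$.** We have $t_a\le T_a$, so $\tau_a\le V$ by (8). We also have $t_b\ge T_b\ge\kappa_b^2t_b$. Hence $w_b\le1/2$, and $\tau_b\ge V$ by (8).

Since $L$ is affine and $V$ lies between $\tau_a$ and $\tau_b$, (10) gives $L(V)\ge s$. Equivalently,

$$2\lambda\ge\psi_s(V).$$

For $s\le2$, Jensen's inequality now gives (6). For $s\ge2$, observe that

$$s/2\le(1-w_a)D_a=V+t_a\le2V.$$

Thus $V\ge s/4$, and (6) follows by monotonicity.

Suppose that equality holds in (6). Then $L(V)=s$, so $L(\tau_i)=s$ for $i=a$ or $i=b$. For that index $t_i=T_i$. As $t_i$ is the smallest or largest of the $t_j$, all the $t_j$ equal $V$.

It follows that $\tau_j=V$ for every $j$, and (10) gives $D_j=s$ for every $j$. All squared distances therefore equal $s$. Finally, $s=D_j=2V(1+\kappa_j)$ shows that the weights are equal.

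**Case II: $w_a>1/2$.** Take $i=a$. Then $\kappa>1$, and (7) gives $T>\kappa t>t$. We show that (6) is strict.

Suppose first that $s\le2$. Put $g=T-t$ and $h=2\kappa(\kappa-1)t$. Substituting $D=g+2t+2\kappa t$ gives

$$
\frac{2\ell-w\psi_D(t)-(1-w)\psi_D(T)}{1-w}
=\frac{g+h}{1-T}-\frac{\kappa g+h}{1-t}
=\frac{(T-t)\big[(T-\kappa t)+(\kappa-1)(D-1)\big]}{(1-t)(1-T)}.
$$

The right side is positive because $D\ge s\ge1$. Using $\psi_D\ge\psi_s$ and then concavity,

$$2\lambda\ge2\ell>w\psi_s(t)+(1-w)\psi_s(T)\ge\sum_jw_j\psi_s(t_j).$$

Suppose next that $s\ge2$. Put $y=(t+T)/2$, so that $\tau>y$. By (7), $\kappa t\le\sqrt{tT}\le y$, and hence $s\le D\le4y$. By (9),

$$2\lambda>\frac{2\kappa t}{1-y}=\psi_D(y)\ge\psi_s(y)\ge\psi_s(s/4).\qquad\blacksquare$$

### C.3 Proof of Theorems 1 and 2

Since $s_m=2+2(1-q)/(m+q)$ is monotone in $m$, we have $s_m\le s^\star$ for $1\le m\le d$. Also, $s_m>1$ if and only if $m>2p-4$. Hence $s^\star>1$ if and only if $p<d/2+2$, and Theorem 1 follows from Theorem 2.

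**Part (a).** If $s>1$, then near each pattern $f$ equals a single kernel, which has a nondegenerate maximum there.

Conversely, suppose that storage is exact and $s<1$. Let $\Xi'$ be the nonempty set of patterns that have another pattern at distance less than $1$. By (5), each point of $\Xi'$ is a convex combination of other points of $\Xi'$. This is impossible at an extreme point of the convex hull of $\Xi'$.

**Part (b).** A novel memory $x$ has at least two parents, so $m\ge1$ and $s<4$. This settles $p=1$, where $s_1=4$.

Let $p>1$. By (5), $\lambda\le1/q$ and $\operatorname{tr}B\le m/q$. Apply Lemma 1 to the parents.

- If $s\le2$, then $qs\le2+(2-s)m$, which says $s\le s_m$.
- If $s>2$, then $qs\le4-s$, which says $s\le s_1$.

It remains to exclude equality. In either case it would force $\lambda=1/q$ and equality in Lemma 1. The parents would then form a regular $m$-simplex centred at $x$. Write $t$ for its squared circumradius and put $y=1-t$. If $\Pi$ is the orthogonal projection onto the span of the $z_j$, then

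$$B=\frac t{my}\,\Pi, \tag{11}$$

so $t/(my)=1/q$.

Let $u=z_1/\sqrt t$ and $a_j=\langle u,z_j\rangle$. Then $a_1=\sqrt t$, and the other $m$ values are $-\sqrt t/m$. For small $h$,

$$f_P(x+hu)=\sum_j(y+2a_jh-h^2)^p.$$

The coefficients of $h$ and $h^2$ vanish by (4). The coefficient of $h^3$ is

$$8\binom p3y^{p-3}t^{3/2}(1-m^{-2}).$$

At a local maximum it must vanish, so $p=2$ or $m=1$. The coefficient of $h^4$ is

$$\sum_j\Big[\binom p2y^{p-2}-12\binom p3y^{p-3}a_j^2+16\binom p4y^{p-4}a_j^4\Big].$$

For $p=2$ it equals $m+1>0$. For $m=1$ we have $a_j^2=y/q$, and it equals

$$\frac{p(2p-1)(3-p)}{3(p-1)}\,y^{p-2}.$$

This is also positive, because $1\le s=s_1$ forces $p\le5/2$. In both cases $x$ is not a local maximum of $f_P$, a contradiction.

Thus $1\le s<\max\{s_1,s_m\}$. Either $1>2p-4$ or $m>2p-4$, and the first implies the second.

**Part (c).** The simplex has squared circumradius $t=sm/(2m+2)$. The condition $s<s_m$ reads $t<m/(m+q)$. It implies $t<1$ and $qt<m(1-t)$. By (4) and (11), the centre is a nondegenerate local maximum of $f$. The vertices are nondegenerate memories by the proof of (a). $\blacksquare$

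### C.4 Proof of Proposition 1

Necessity is Theorem 2(b). For sufficiency, let $1<s<s_1$, and let $x$ be the midpoint of a closest pair $\xi_1,\xi_2$. Any other pattern $\xi$ satisfies

$$\|\xi-x\|^2=\tfrac12\|\xi-\xi_1\|^2+\tfrac12\|\xi-\xi_2\|^2-\tfrac s4\ge\tfrac{3s}4.$$

If $s>4/3$, only the pair contributes near $x$, so $x$ is a novel memory by Theorem 2(c).

If $s\le4/3$, then $f(x)\ge2(2/3)^{3/2}>1$, whereas $f=1$ at every pattern. A global maximizer of $f$ is then a novel memory. $\blacksquare$

### C.5 Proof of Theorem 3

Since $p>2$, the function $f$ is $C^2$ with bounded Hessian. Patterns at distance at least $1$ contribute nothing to its gradient or Hessian, so (4) holds for $f$ itself.

A critical point $x\in\{f>0\}\setminus\Xi$ has at least two patterns at distance less than $1$. Exact storage allows us to apply (2) with $s=1$, which gives $1\le(d+2)\lambda$. Since $q>d+2$, (4) shows that $\nabla^2f(x)$ has a positive eigenvalue. At a critical point the Hessian of the energy is a negative multiple of $\nabla^2f$. This proves the first claim.

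On $\{f>0\}$, the gradient flow of the energy has the same orbits and limits as $\dot x=\nabla f(x)$. We use two published results.

1. Bounded gradient trajectories of a $C^1$ function definable in an o-minimal structure have finite length, and hence converge [10]. Our $f$ is definable in the real exponential field, which is o-minimal [9].
2. Let $G$ be a $C^1$ map with everywhere invertible derivative. The set of points whose iterates converge to a fixed point at which $DG$ has spectral radius greater than one is Lebesgue-null [11].

A trajectory starting in $\{f>0\}$ stays in a compact superlevel set of $f$. By the first result, it converges to a critical point with $f>0$. Apply the second result to the time-one map, whose derivative at a critical point is $\exp(\nabla^2f)$. Outside a null set of starting points, the limit belongs to $\Xi$. $\blacksquare$

### C.6 Proof of Proposition 2

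The hypothesis reads $q-2>m+8(q-1)\delta^2$, and implies $8\delta^2<1$. Suppose that storage is exact and that $x$ is a novel memory.

Its parents lie within $\delta$ of an $m$-dimensional affine subspace. So does $x$, which is a convex combination of them. The component of each $z_j$ normal to that subspace therefore has norm at most $2\delta$. Splitting the trace into tangential and normal parts gives

$$\operatorname{tr}B\le m\lambda+4\delta^2(1+\operatorname{tr}B).$$

On the other hand, (2) with $s=1$ gives $\operatorname{tr}B\ge1-2\lambda$. Since $\lambda\le1/q$,

$$(1-4\delta^2)(1-2/q)\le m/q+4\delta^2.$$

This rearranges to $q-2\le m+8(q-1)\delta^2$, a contradiction. $\blacksquare$

### C.7 Proof of Theorem 4

We use the standard estimate for spherical caps. For a unit vector $u$ and fixed $c\in(0,1)$,

$$\Pr\big[\langle\xi_1,u\rangle\ge c\big]=(1-c^2)^{d/2+o(d)}. \tag{12}$$

**Part (a).** By (12) and a union bound over pairs, $r^2\to2$ in probability. By independence,

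$$\mathbb E\Big\|\frac1M\sum_\mu\xi_\mu\Big\|^2=\frac1M,\qquad\mathbb E\Big\|\frac1M\sum_\mu\xi_\mu\xi_\mu^\top-\frac Id\Big\|_F^2\le\frac1M.$$

Choose $\rho$ with $M^{-1/2}\ll\rho\ll1/d$. With probability tending to one, both norms are $o(\rho)$ and $r^2=2+o(1)$. We work on this event. All estimates below are uniform in the admissible pairs $(p,\beta)$.

Rescale so that $R=1$. The patterns become $\zeta_\mu=\sqrt t\,\xi_\mu$, with $t=s/r^2$. Put $y=1-t$. For large $d$, the condition $1<s\le(1-\eta)s_d$ gives

$$q<d+2,\qquad\frac14<t\le\Big(1-\frac\eta2\Big)\frac d{d+q}.$$

Hence $y\ge\eta/2$ and $qt/(dy)\le1-\eta/2$.

For $\|x\|\le\rho$ we have $1-\|\zeta_\mu-x\|^2=y(1+O(\rho))$. Since $p\rho\to0$, its powers with exponents $p-1$ and $p-2$ are within a factor $1+o(1)$ of $y^{p-1}$ and $y^{p-2}$. Moreover,

$$\frac1M\sum_\mu(\zeta_\mu-x)(\zeta_\mu-x)^\top\preceq(1+o(1))\frac tdI.$$

Put $A=2pMy^{p-1}$. For large $d$, (4) gives

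$$\nabla^2f(x)\preceq-\frac{A\eta}4I\quad(\|x\|\le\rho),\qquad\|\nabla f(0)\|=A\cdot o(\rho).$$

Thus $f<f(0)$ on the sphere $\|x\|=\rho$, and $f$ has a nondegenerate local maximum inside it. This memory is novel because $\|\zeta_\mu\|>1/2$. Storage is exact and nondegenerate because $s>1$.

If $p\le(1-2\eta)d/2$, then $(1-\eta)s_d>1$, so an admissible $\beta$ exists. Together with Theorem 1, this gives $p^\star/d\to1/2$ in probability.

**The minimum distance at exponential load.** For (b) and (c) we keep the patterns on the unit sphere. Put $v=e^{-2\alpha}$. The following limit is known [12], and we recall the short argument.

By (12), the number of pairs with inner product at least $c$ has mean $((1-c^2)/v^2)^{d/2}e^{o(d)}$. The indicators of these events are pairwise independent by rotation invariance. Markov's and Chebyshev's inequalities therefore give

$$r^2\to r_\infty^2:=2-2\sqrt{1-v^2}\quad\text{in probability}.$$

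The difference $r_\infty^2-v$ has the sign of $(2-v)^2-4(1-v^2)=v(5v-4)$. It is positive for $\alpha<\alpha_c$ and negative for $\alpha>\alpha_c$.

**Part (b).** Choose constants $v'<1$ and $R$ with $v<v'<R^2<r_\infty^2$. With probability tending to one, $s>1$. Then storage is exact and $f=1$ on $\Xi$.

Fix a unit vector $u$ and put $x=\sqrt{1-v'}\,u$. The cap $\langle\xi,u\rangle\ge\sqrt{1-v'}$ lies within distance $\sqrt{v'}$ of $x$. By (12) and Chebyshev's inequality, it contains at least $(v'/v)^{d/3}$ patterns with probability tending to one. Then

$$f(x)\ge(v'/v)^{d/3}(1-v'/R^2)^p.$$

The right side exceeds $1$ for all $p\le c(\alpha)d$, if $c(\alpha)$ is small enough. A global maximizer of $f$ is then a novel memory.

**Part (c).** Choose $r_\infty^2<v'<v$. With probability tending to one, $r^2<v'$, so exact storage forces $R^2<v'$. Put $c_1=\sqrt{1-v'}$ and choose $c_0\in(\sqrt{1-v},c_1)$.

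If a unit vector $\xi$ satisfies $\|\xi-x\|^2\le v'$, then $x\ne0$ and

$$\Big\langle\xi,\frac x{\|x\|}\Big\rangle\ge\frac{1-v'+\|x\|^2}{2\|x\|}\ge c_1.$$

Take a $(c_1-c_0)$-net of the unit sphere with at most $(3/(c_1-c_0))^d$ points. If some ball of radius $\sqrt{v'}$ contains $K$ patterns, then some net point has inner product at least $c_0$ with $K$ patterns. For fixed $K$, this has probability at most

$$\Big(\frac3{c_1-c_0}\Big)^d\Big(\frac{1-c_0^2}v\Big)^{Kd/2}e^{o(d)}.$$

Since $1-c_0^2<v$, the bound tends to zero for a sufficiently large constant $K=K(\alpha)$.

With probability tending to one, then, every memory of every exactly storing energy has fewer than $K$ parents. By Theorem 2(b), global emergence requires $2p-3<K$. $\blacksquare$

### C.8 Proof of Propositions 3 and 4

For a general $k$, repeat C.1 with $w_j$ proportional to $-k'(t_j)$, where $t_j=\|z_j\|^2$. The Hessian of $f_P$ is a positive multiple of

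$$-I+\sum_jw_j\,q_k(t_j)\frac{z_jz_j^\top}{1-t_j}.$$

The proof of Theorem 2(a) is unchanged.

**Proposition 3(a).** A novel memory would have $\lambda\le1/\inf q_k<1/(d+2)$. Under exact storage this contradicts (2) with $s=1$.

**Proposition 3(b).** Consider the centre of a regular $d$-simplex with unit edges. There $t=d/(2d+2)$, and the displayed matrix is

$$-\Big(1-\frac{q_k(t)}{d+2}\Big)I.$$

It stays negative definite when the simplex is slightly enlarged, and then storage is exact and nondegenerate. The last assertion holds because $q_k$ is bounded on $[0,1/2]$.

**Proposition 4.** Write the kernel sum as $F=f_0+\delta f$, where $f_0$ is the sum of the narrow Epanechnikov terms and $f$ is as in (1).

At a memory, discard the terms of $F$ that vanish there, as in C.1. The memory is again a convex combination of all its parents, with positive coefficients. The argument for Theorem 2(a) then shows that exact storage forces $s\ge1$.

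The closed balls of radius $1/3$ around the patterns are thus disjoint. Outside them $F=\delta f$, which has no novel memory by Theorem 2(b).

By a volume bound, at most $3^d$ patterns lie within distance $1$ of any point. Since $p>2$, this gives $\|\nabla^2f\|\le C(d,p)$. Also $\nabla f(\xi_\mu)=0$. On the ball around $\xi_\mu$,

$$F(x)=1-9\|x-\xi_\mu\|^2+\delta f(x).$$

If $\delta\,C(d,p)<18$, this function is strictly concave with its maximum at $\xi_\mu$. No other point of the closed ball is a local maximum, since moving towards $\xi_\mu$ increases $F$. $\blacksquare$
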